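# The Price of Local Coarsening in Multilevel Graph Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multilevel partitioners coarsen a graph by repeatedly merging neighboring vertices. Karypis and Kumar estimated that, on a planar mesh, every level of random or heavy-edge matching multiplies the best available edge-cut by a fixed factor. We ask whether a better local rule could avoid this compounding loss, and show that the answer depends on the dimension. On the periodic square and triangular grids, every symmetric rule that looks a bounded number of hops in the current graph, and shrinks it geometrically, loses a factor exponential in the number of levels with high probability. The sequential forms of random and heavy-edge matching also do so, provided that they shrink the graph steadily and satisfy a moment bound on degrees and diameters. On the periodic cubic grid of side $N$, in contrast, a symmetric one-hop matching rule shrinks the graph geometrically for $\log_2N-O(1)$ levels and preserves every cut within a factor $1+\epsilon$ in expectation.

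**Keywords:** Multilevel Partitioning Methods, Graph Coarsening, Local Algorithms.

## 1 Introduction

A multilevel algorithm bisects a graph by contracting it to a much smaller graph, bisecting that graph, and refining the result while the contractions are undone [5, 7]. The contractions are usually chosen by simple rules such as random matching (RM) and heavy-edge matching (HEM), which use no coordinates.

Karypis and Kumar [10] studied how much is lost by the contractions alone. Treating all vertices and edges as average, they estimated that $k$ levels of RM increase the best edge-cut by a factor of $1.18^k$ on 2D meshes and $1.15^k$ on 3D meshes. Their benchmark is a *perfect* coarsening, which loses nothing. A grid has one: merge its vertices into aligned blocks. However, aligning the blocks requires agreement between distant vertices. Can a local rule approach this benchmark?

The question is delicate because one hop in a coarse graph covers a long distance in the original graph. A rule can therefore extend its own range through the merges it chooses. We prove three results for periodic grids.

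1. In two dimensions, every symmetric local rule that shrinks the graph geometrically increases the best edge-cut by a factor of at least $c(1+\alpha)^k$, with $\alpha>0$ (Theorem 1). The rule may use unlimited memory and computation. After $\Theta(\log n)$ levels on $n$ vertices, the loss is a power of $n$.
2. Sequential RM and HEM, which have no fixed radius, obey the same bound under two regularity assumptions on the coarse graphs (Theorem 2). We do not prove that these assumptions hold.
3. On the cubic grid of side $N$, a symmetric one-hop rule that contracts matchings, not necessarily maximal ones, shrinks the graph geometrically for $\log_2N-O(1)$ levels with a total expected loss of $1+\epsilon$ (Theorem 3).

Section 2 defines local coarsening and discusses earlier work. Section 3 contains the proofs, and Section 4 lists what remains open.

## 2 Local Coarsening

**Meshes and Cuts.** The graph $G_0=(V_0,E_0)$ is a square, triangular or cubic grid with $N$ vertices per side, periodic boundary conditions, and $n$ vertices in all. Its edges have unit weight and unit length. We write $B(v,t)$ for the closed Euclidean ball.

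Each vertex of the $i$th coarse graph $G_i=(V_i,E_i)$ is a connected subset of $V_0$, called a ***multinode***. The one containing $v$ is $X_i(v)$. Let $\mathrm{cut}(S)$ be the number of edges of $G_0$ leaving $S$. Let $C_i$ be the minimum of $\mathrm{cut}(S)$ over unions $S$ of multinodes of $G_i$ with $n/3\le|S|\le 2n/3$, or $\infty$ if there is no such union. In two dimensions $C_0=\Theta(N)$.

**Local Schemes.** Every vertex of $G_0$ has a ***label***, an infinite sequence of independent uniform random numbers. A *fresh* number is an entry used for no other purpose. Ties are broken by first entries, and a multinode draws its random numbers from its vertex with the smallest first entry.

Fix $r\ge1$, and write $u\to_i w$ if $X_i(u)$ and $X_i(w)$ are at most $r$ hops apart in $G_i$. The ***view*** of a vertex is the set of vertices from which it can have heard:

$$P_0(u)=\{u\},\qquad P_{i+1}(u)=\bigcup_{u\to_i w}P_i(w).\tag{1}$$

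**Definition 1 (Local Scheme)** *A coarsening scheme is $r$-local if*

- *$X_{i+1}(u)$ is a connected union of multinodes within $r$ hops of $X_i(u)$;*
- *$X_{i+1}(u)$ is determined by $u$, $i$, $N$, the set $P_{i+1}(u)$ and the labels on that set;*
- *the scheme commutes with the translations and rotations of the grid.*

The last condition, symmetry, holds for rules that use only the graph and random numbers. For example, let every unmatched multinode select an unmatched neighbor, either at random or along a heaviest edge with random ties, and match the mutual selections. Any fixed number of such passes per level gives a local version of RM or HEM.

**Sequential RM and HEM.** In the schemes of [10], the multinodes are visited in the order of fresh random times. A multinode that is still unmatched when visited takes an unmatched neighbor, if it has one. RM chooses it uniformly, and HEM chooses it along a heaviest edge, where we break ties at random.

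For these two schemes we use (1) with a different relation. We write $u\to_i w$ if there are multinodes $Y_0,\dots,Y_h$, $h\geq 0$, with decreasing times, such that consecutive terms of $X_i(u),Y_0,\dots,Y_h,X_i(w)$ are at most two hops apart.

### 2.1 Comparison with Earlier Results

The rigorous analyses of coarsening closest to ours give upper bounds. Loukas and Vandergheynst [12] bound the spectral error of one level of randomized edge contraction. Loukas [11] gives multilevel spectral and cut guarantees in which the errors of the levels multiply. Safro, Sanders and Schulz [15] compare coarsening schemes experimentally, including on graphs built to be hard. We know of no earlier lower bound that covers all local rules on an unweighted grid, and of no earlier separation between two and three dimensions.

Our lower bound shows that the boundaries of multinodes are fractal. Passing from wiggliness at many scales to excess length by Jones's theorem [9] is an idea of Bishop and Jones [3]. Random sets have been proved fractal by this method [4] and by that of Aizenman and Burchard [1]. The nearest example is the interface of a Poissonian coloring [2]. These probabilistic results need control of the dependence between scales, which an arbitrary coarsening rule does not provide. We use one scale at a time, and derive the wiggliness from locality and symmetry.

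The 3D construction borrows randomly shifted grids (compare [8]), minimal spanning forests [13], and tree contraction [6, 14].

## 3 Analysis

A scheme that shrinks the graph geometrically must spread information over exponentially growing distances. It has only boundedly many hops per level, so it must create multinodes whose length is comparable to the current range of communication. Such multinodes cannot be aligned over distances much longer than themselves. In the plane they block straight lines, and a cut must detour around them at many scales. In space a long multinode can be a thin wire, which a surface avoids at almost no cost.

### 3.1 Definitions and Basic Properties

The statements of this section and of Section 3.2.1 apply both to local schemes and to sequential RM and HEM. Note that $X_i(u)\subseteq P_i(u)\subseteq P_{i+1}(u)$. The ***reach*** $R_i(u)$ is the largest distance from $u$ to a vertex of $P_i(u)$.

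**Lemma 1 (Views)** *(a) Changing labels outside $P_i(u)$ changes neither $P_i(u)$ nor $X_i(u)$. (b) If $z\in P_i(u)$, then $G_0$ has a walk from $u$ to $z$ such that $z\in P_i(w)$ for every $w$ on the walk.*

**Proof.** Both parts are by induction on $i$.

(a) A change outside $P_{i+1}(u)$ preserves $X_i(w)$ and $P_i(w)$ whenever $u\to_i w$. These multinodes and their labels determine the set of such $w$, and hence $P_{i+1}(u)$. For a local scheme, $X_{i+1}(u)$ is then preserved by definition. For RM and HEM, the choice of a multinode depends only on itself, its neighbors, and the earlier choices within two hops. The mate of $X_i(u)$ depends only on the choices within one hop, so it too is preserved.

(b) Let $u\to_i w$ and $z\in P_i(w)$. Walk from $u$ to $w$ through the multinodes of the path in $G_i$ that witnesses $u\to_i w$. Every $u'$ on the way satisfies $u'\to_i w$, so $z\in P_{i+1}(u')$. Continue with the walk from $w$ to $z$. ∎

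By part (a), the labels in $B(u,t)$ determine whether $R_i(u)\le t$, and in that case they determine $X_i(u)$. Define

$$q_i(t)=\Pr\big[R_i(u)>t\text{ for some }u\in B(v,t)\big].$$

This does not depend on the vertex $v$. It is nondecreasing in $i$, and $q_0(t)=0$.

**Lemma 2 (Reach)** *In two dimensions there are absolute constants $\delta\in(0,1/4)$ and $c>0$ such that, if $t\ge16$ and $q_i(t)\le\delta$, then for all $a,b\ge1$,*

$$\Pr\big[R_i(u)>bt\text{ for some }u\in B(v,at)\big]=O(a^22^{-cb}).$$

**Proof.** We may assume $t\le N$ and $b\ge4$. Tile the grid by a rectangular array of cells of diameter at most $t$ and sides $\Omega(t)$. Call a cell bad if it has a vertex of reach greater than $t$. This event has probability at most $\delta$ and depends only on labels within distance $t$ of the cell.

Suppose $z\in P_i(u)$ is farther than $bt$ from $u$. On the walk of Lemma 1(b), every vertex farther than $t$ from $z$ has reach greater than $t$. Hence a chain of $h=\lfloor b/2\rfloor$ distinct, consecutively touching bad cells starts at the cell of $u$. There are $O(a^28^h)$ possible chains, and each contains $\Omega(h)$ independent cells. The probability is therefore $O(a^28^h\delta^{\Omega(h)})$, which suffices when $\delta$ is small. ∎

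### 3.2 2D Meshes

#### 3.2.1 The Effect of Obstacles

Fix $\varepsilon\in(0,1)$. An ***obstacle*** at scale $t$ and level $i$ is a pair of vertices $(x,y)$ with $R_i(x)\le t$, $y\in X_i(x)$ and $|x-y|\ge\varepsilon t$. The scale $t$ is ***$\varepsilon$-obstructed by level $k$*** if, for some $i\le k$, an obstacle with $x\in B(v,t)$ exists with probability at least $\varepsilon$.

For a closed dyadic square $Q$ of side $\ell(Q)$, let $3Q$ be the concentric square three times as large. For a planar set $\Gamma$, let

$$\beta_\Gamma(Q)=\frac1{\ell(Q)}\inf_{\text{lines }L}\ \sup_{z\in\Gamma\cap3Q}\mathrm{dist}(z,L),$$

with value 0 if $\Gamma$ misses $3Q$. Jones's theorem [9] states that every compact connected set $\Gamma$ satisfies

$$\sum_Q\beta_\Gamma(Q)^2\,\ell(Q)=O(\mathrm{length}(\Gamma)),\tag{2}$$

where the sum is over all dyadic squares and the constant is absolute.

**Lemma 3 (Obstacles)** *For every $\varepsilon$ there are $c,\alpha>0$ and $N_0$ with the following property. If $N\ge N_0$ and $J$ distinct powers of two in $[1,\sqrt N]$ are $\varepsilon$-obstructed by level $k$, then $C_k\ge c(1+\alpha)^JN$ with probability at least $1-1/n$.*

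**Proof.** Discard the boundedly many scales below $100/\varepsilon$. If none remain, use $C_k\ge C_0$. Lift the grid periodically to the plane. A *cut curve* is a path in the dual grid that crosses only edges joining different multinodes of $G_k$. It cannot meet a grid path that stays inside one multinode.

*Step 1: blocking a line.* Fix an obstructed scale $t$ with its level $i$, a line $L$ with unit normal $\nu$, and a point $z\in L$. For any obstacle, one of the at most six rotations of the grid turns $y-x$ into a vector whose $\nu$-component is at least $\varepsilon t/2$. By symmetry, with probability at least $\varepsilon/6$ there is an obstacle with $x\in B(v,t)$ and $\langle y-x,\nu\rangle\ge\varepsilon t/2$.

Cover $B(v,t)$ by $O(\varepsilon^{-2})$ discs of radius $\varepsilon t/16$ centered at vertices. One of them contains such an $x$ with probability at least $p=\Omega(\varepsilon^3)$. By translation invariance, every disc of this kind does.

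Choose a disc centered within distance 1 of $z-(\varepsilon t/4)\nu$, and say that $L$ is *plugged at $z$* if it contains such an $x$. In that case $x$ and $y$ lie on opposite sides of $L$, each farther than $\varepsilon t/8$ from it. They are joined by a path in $X_i(x)\subseteq B(z,2t)$. The event depends only on labels in $B(z,2t)$.

*Step 2: blocking all lines in a square.* Let $M$ be a large power of two, depending only on $\varepsilon$, and let $Q$ be a dyadic square of side $\ell=Mt$. By discretizing angles and offsets, choose $O(M^2/\varepsilon^2)$ lines near $3Q$ with the following property. The intersection of $3Q$ with any strip of half-width $\varepsilon t/16$ lies within $\varepsilon t/8$ of one of them.

Cover the projection of $3Q$ on each chosen line by at most 17 consecutive segments of length $\ell/4$. On each segment mark at least $M/20-1$ points, spaced $5t$ apart and farther than $2t$ from its ends. Call $Q$ *rough* if every segment is plugged at one of its marked points. Roughness depends on labels within $O(\ell)$ of $Q$, and it fails with probability at most

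$$\eta=O(M^2/\varepsilon^2)\,(1-p)^{M/20-1}.$$

If a cut curve $\gamma$ meets a rough square $Q$ and leaves $3Q$, then

$$\beta_\gamma(Q)\ge\beta_0:=\varepsilon/(16M).\tag{3}$$

Otherwise, an arc of $\gamma$ in $3Q$ whose ends are at least $\ell$ apart stays within $\varepsilon t/8$ of a chosen line. Its projection has length at least $\ell/2$ and so contains a segment. The arc crosses the rectangle of half-width $\varepsilon t/8$ around that segment from end to end, while a plug crosses it from side to side. The two must meet, which is impossible.

*Step 3: long cut curves.* Consider connected families of $h$ squares of side $\ell$ that meet a fixed period cell and have diameter at most $N/4$. There are at most $N^2e^{O(h)}$ ways to choose a family and a subfamily containing at least half of it. Each such subfamily has $\Omega(h)$ independent squares. For large $M$, the probability that some such subfamily has no rough square is at most $N^2e^{O(h)}\eta^{\Omega(h)}\le N^22^{-h}$. So with probability at least $1-1/n$, at all $J$ scales, every such family with $h\ge N^{1/5}$ is at least half rough. Assume this from now on.

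Let $\gamma$ be a cut curve of diameter $D\in[N^{3/4},N/8]$, lifted to start in the period cell. Let $\ell_1<\dots<\ell_J$ be the side lengths of the $J$ scales. Let $h_j$ be the number of dyadic squares of side $\ell_j$ that meet $\gamma$, and put $a_j=h_j\ell_j$. Then $a_j\ge D/2$, so $h_j\ge N^{1/5}$ and at least half of these squares satisfy (3).

The union $\Gamma_j$ of the boundaries of these $h_j$ squares is connected and has length at most $4a_j$. If $\ell(Q)\ge\ell_j$, then $\gamma\cap3Q$ lies in the convex hull of $\Gamma_j\cap3Q$, so $\beta_{\Gamma_j}(Q)\ge\beta_\gamma(Q)$. Applying (2) to $\Gamma_j$ gives

$$a_j\ge\alpha\,(a_j+a_{j+1}+\dots+a_J),\qquad\alpha=\Omega(\beta_0^2).$$

We may take $1+\alpha\le\sqrt2$. The sum in parentheses grows by a factor of at least $1+\alpha$ whenever $j$ decreases by one. Since a curve of length $\Lambda\ge\ell_1$ meets $O(\Lambda/\ell_1)$ squares of side $\ell_1$,

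$$\mathrm{length}(\gamma)=\Omega(a_1)=\Omega\big(\alpha(1+\alpha)^JD\big).\tag{4}$$

*Step 4: bisections.* Let $S$ be a balanced union of multinodes, and split the dual edges of its cut into edge-disjoint cycles. A cycle of diameter less than $N^{3/4}$ and length $\Lambda$ bounds a disc with $O(N^{3/4}\Lambda)$ vertices. If these discs hold more than $n/12$ vertices in total, then $\mathrm{cut}(S)=\Omega(N^{5/4})$. This suffices, because $(1+\alpha)^J=O(N^{1/4})$.

Otherwise, switch the side of all vertices in each disc in turn. Both sides keep at least $n/4$ vertices, and only the large cycles remain in the cut. Now at least $N/4$ rows or $N/4$ columns meet both sides. Indeed, if each side contains a full row, then every column does. If one side contains no full row, then every row meeting that side does.

A cycle of diameter $D'$ crosses $O(D')$ rows and columns, so the diameters of the large cycles sum to $\Omega(N)$. Each large cycle contains a cut curve of diameter $D\in[N^{3/4},N/8]$ with $D=\Omega(D')$. Summing (4) over these curves completes the proof. ∎

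#### 3.2.2 Local Schemes

**Theorem 1 (Planar Penalty)** *For every $r\ge1$ and $\rho\in(0,1)$ there are $c,\alpha>0$ and $N_0$ with the following property. Run any $r$-local scheme on the periodic square or triangular grid with $N\ge N_0$. If $\mathbb E|V_k|\le\rho^kn$ for a given $k$, then with probability at least $1-1/n$,*

$$C_k\ge c\,(1+\alpha)^k\,C_0.$$

**Proof.** We may assume that $k$ is large. Let $s=\rho^{-k}$, so that $s\le n$. Let $A$ be a power of two, large in terms of $r$. Consider the scales $t_j=A^j$ for $1\le j\le I=\lfloor\frac14\log_As\rfloor$. They are at most $s^{1/4}\le\sqrt N$, and $I=\Omega(k)$.

If $q_k(t_j)\le\delta$, then

$$\mathbb E|V_k|=\sum_v\mathbb E\frac1{|X_k(v)|}=\Omega(n/t_j^2)>n/s,$$

contrary to the hypothesis. So there is a last level $\kappa_j<k$ with $q_{\kappa_j}(t_j)\le\delta$. Write $t=t_j$ and consider three events.

(i) $R_{\kappa_j}\le\sqrt A\,t$ throughout $B(v,2At)$. By Lemma 2, this fails with probability at most $\delta/4$. One step of (1) passes through at most $r+1$ multinodes and then one view. Hence (i) implies

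$$R_{\kappa_j+1}\le(r+2)(\sqrt A\,t+1)\le At\quad\text{throughout }B(v,At).\tag{5}$$

In particular, $\kappa_{j+1}>\kappa_j$.

(ii) $R_{\kappa_{j-1}}\le t/2$ throughout $B(v,2At)$, where $j\ge2$. By Lemma 2 at scale $t/A$, this fails with probability at most $\delta/4$.

(iii) Some $u\in B(v,t)$ has a vertex $z\in P_{\kappa_j+1}(u)$ with $|u-z|>t$. By the choice of $\kappa_j$, this has probability greater than $\delta$.

The gaps $\kappa_j-\kappa_{j-1}$ are positive and sum to less than $k$. So for a constant $m=m(r,\rho)$, there are $\Omega(k)$ indices $2\le j<I$ whose gap is at most $m$. Let $H=(r+1)(m+1)$, and take such an index with $t\ge4H$. All three events hold with probability at least $\delta/2$. Suppose they do.

Unwind (1) down to level $\kappa_{j-1}$. This gives a vertex $w\in P_{\kappa_j+1}(u)$ with $z\in P_{\kappa_{j-1}}(w)$. It also gives a walk from $u$ to $w$ made of at most $H$ pieces joined by single edges, each piece lying in one multinode of $G_{\kappa_j+1}$.

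By (5), $w\in B(v,2At)$. By (ii), $|w-z|\le t/2$, and so $|u-w|>t/2$. Stop the walk when it first leaves $B(u,t/2)$. One of its pieces has ends $x,y\in B(v,2t)$ with

$$|x-y|\ge t/(2H)-1\ge t/(4H).$$

By (5), this pair is an obstacle at scale $At$ and level $\kappa_j+1$, for $\varepsilon=\min\{\delta/2,\,1/(4AH)\}$. Thus $\Omega(k)$ scales are $\varepsilon$-obstructed by level $k$, and Lemma 3 applies. ∎

#### 3.2.3 Sequential RM and HEM

In the sequential schemes, influence can travel many hops within one level. We control it with two assumptions, which relax the exact halving and the average behavior postulated in [10]. Let $\sigma_i=(n/\mathbb E|V_i|)^{1/2}$ be the typical width of a multinode, and let $\deg X$ be the number of neighbors of $X$.

**Assumption 1 (Steady Shrinking)** *There is $\rho<1$ such that $\mathbb E|V_{i+1}|\le\rho\,\mathbb E|V_i|$ for all $i<k$.*

**Assumption 2 (Regular Multinodes)** *There is $K$ such that, for all $i<k$,*

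$$\mathbb E\sum_{X\in V_i}\Big[(\deg X)^8+(\mathrm{diam}\,X/\sigma_i)^8\Big]\le K\,\mathbb E|V_i|.$$

**Theorem 2 (Sequential Matching)** *Under Assumptions 1 and 2, the conclusion of Theorem 1 holds for sequential RM and HEM on the same grids, with constants depending only on $\rho$ and $K$.*

**Proof.** Averaging over $v$ shows that, for $R\ge1$ and any translation-invariant quantity $f(X)\ge0$,

$$\mathbb E\sum_{X\text{ meets }B(v,R)}f(X)=O(1/n)\ \mathbb E\sum_{X\in V_i}(R+\mathrm{diam}\,X)^2f(X).\tag{6}$$

*One level.* For large $\lambda$, put $R=2\lambda\sigma_i$ and $\Delta=\lambda^{0.3}$. By (6) and Assumption 2, the expected number of multinodes meeting $B(v,R)$ with diameter above $\Delta\sigma_i$ is $O(\lambda^2/\Delta^8)=O(\lambda^{-0.4})$. The remaining ones number $O(\lambda^2)$ in expectation, and $O(\lambda^{-0.4})$ of them have degree above $\Delta$. So except with probability $O(\lambda^{-0.4})$, at most $\lambda^3$ multinodes meet the disc, and all satisfy both bounds.

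Condition on such a graph $G_i$, and let $h=\lceil6\Delta^2\rceil$. A sequence $Y_0,\dots,Y_h$ with steps of at most two hops, starting within two hops of a multinode that meets $B(v,\lambda\sigma_i)$, travels a distance $O(h\Delta\sigma_i)=O(\lambda^{0.9}\sigma_i)$. It therefore stays in the disc. There are at most $\lambda^3\Delta^{2h}$ such sequences of distinct multinodes, and each has decreasing times with probability at most $1/h!$. Since $\Delta^{2h}/h!\le(e/6)^h$, with probability $1-O(\lambda^{-0.4})$ we have

$$u\in B(v,\lambda\sigma_i)\text{ and }u\to_iw\quad\Longrightarrow\quad|u-w|=O(\lambda^{0.9}\sigma_i).\tag{7}$$

*Many levels.* We have $\rho^{-1/2}\le\sigma_{i+1}/\sigma_i\le\sqrt2$. Choose a large integer $m$, then a large constant $L$, and let $t_j=L\sigma_{jm}$. We claim that $q_{jm}(t_j)\le\delta$ whenever $jm\le k$. This holds for $j=0$.

Suppose it holds for $j$. Since $t_{j+1}/t_j\ge\rho^{-m/2}$ is large, Lemma 2 gives $R_{jm}\le t_{j+1}/2$ throughout $B(v,2t_{j+1})$, except with probability $\delta/2$. Apply (7) to each of the next $m$ levels, with $\lambda=2t_{j+1}/\sigma_i\ge L$. Except with total probability $\delta/2$, every step starting in that disc moves at most $t_{j+1}/(2m)$. The claim for $j+1$ follows from (1).

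*Obstacles.* Let $t_j\le\sqrt N/2$. By (6), an expected $O(L^2)$ multinodes of $G_{jm}$ with diameter at most $2t_j$ meet $B(v,t_j)$. So with probability at least $1/2$, all reaches in this disc are at most $t_j$ and $O(L^2)$ multinodes cover it. For all but boundedly many $j$, one of them then has two vertices in the disc at distance $\Omega(t_j/L)$.

Round these scales up to powers of two. They are distinct and $\varepsilon$-obstructed for a constant $\varepsilon$. Since $t_j\le L2^{jm/2}$ and $\rho^{-k}\le n$, there are $\Omega(k)-O(1)$ of them. Lemma 3 applies. ∎

### 3.3 3D Meshes

**Theorem 3 (Nearly Perfect Coarsening)** *For every $\epsilon\in(0,1)$ there are constants $A$ and $\rho<1$, and a 1-local scheme on the periodic cubic grid that contracts a matching at each level, such that the following hold whenever $N\ge A2^k$.*

*(a) $\mathbb E|V_k|\le A\rho^kn$.*

*(b) For every fixed $S\subseteq V_0$ there is a union $S'$ of multinodes of $G_k$ with*

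$$\mathbb E\,\mathrm{cut}(S')\le(1+\epsilon)\,\mathrm{cut}(S),\qquad\mathbb E|S\triangle S'|\le A2^{k/2}\,\mathrm{cut}(S).$$

For an optimal bisection $S$, the set $S'$ has expected cut at most $(1+\epsilon)C_0$, and it differs from $S$ in an expected $O(n/\sqrt N)$ vertices.

We work on $\mathbb Z^3$ and return to the periodic grid at the end. We first define three structures as symmetric functions of the labels: wires that carry information, a rounding map that protects cuts, and a forest along which to contract. We then show that a local scheme can discover them quickly.

#### 3.3.1 Wires

**Lemma 4 (Nets)** *For every large integer $\lambda$, fresh numbers determine a set $Z\subset\mathbb Z^3$, symmetrically, whose points are more than $\lambda$ apart and which has a point within $2\lambda$ of every vertex. For fixed $a$, the set $Z\cap B(v,a\lambda)$ can be computed from the labels within $O(\xi(v)\lambda)$ of $v$, where $\xi(v)\ge1$ has an exponential tail, uniformly in $\lambda$.*

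**Proof.** Proceed in rounds. In each round, $x$ is a candidate if its fresh number is the smallest in $B(x,\lambda)$, and it then *covers* that ball. A candidate joins $Z$ if its ball contains a previously uncovered vertex and no earlier member of $Z$. Separation is immediate. The first candidate to cover a vertex either joins $Z$ or is within $\lambda$ of $Z$.

In each round, a given ball of radius $\lambda/2$ contains a candidate, and so is covered, with probability $\Omega(1)$. Let $\xi(v)$ be the round by which $B(v,(a+1)\lambda)$ is covered. No point of $B(v,a\lambda)$ joins later, and each round adds $O(\lambda)$ to the range of dependence. ∎

Let $\lambda_j=\lambda_0M^j$, where the integer $M$ is a large absolute constant and the integer $\lambda_0$ is large in terms of $\epsilon$. Let $Z_0,Z_1,\dots$ be independent nets at these scales.

**Lemma 5 (Wires)** *There are an infinite connected set $F$ of **free** vertices and, for each stage $j\ge0$, disjoint connected **wires** $H_j(x)$, $x\in Z_j$, with the following properties.*

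1. *The stage-0 wires partition the complement of $F$. Each has $O(\lambda_0)$ vertices and an edge to $F$.*
2. *Each stage-$(j+1)$ wire is a union of $O(M)$ stage-$j$ wires.*
3. *$H_j(x)\subseteq B(x,20\lambda_j)$.*
4. *If $x,y\in Z_j$ and $|x-y|\le6\lambda_j$, then a path in $B(x,20\lambda_j)$ that uses only vertices of stage-$j$ wires joins $H_j(x)$ to $H_j(y)$.*

*Near any point, stage $j$ is determined by $Z_j$, the previous stage and the labels within distance $O(\lambda_j)$. All implied constants are absolute.*

**Proof.** *Stage 0.* For all $x,y\in Z_0$ with $|x-y|\le6\lambda_0$, take the grid points on the edges of the axis-parallel box with opposite corners $x$ and $y$. Call their union $\Sigma$.

Let $Q$ be a grid cube with $\lambda_0$ vertices per side. A value of a coordinate is *forbidden* if it is taken by a point of $Z_0$ within $6\lambda_0$ of $Q$. Each coordinate has $O(1)$ forbidden values. Let $F_Q$ consist of the points of $Q$ with at most one forbidden coordinate.

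The set $F_Q$ misses $\Sigma$, omits only $O(\lambda_0)$ points of $Q$, and comes within $O(1)$ steps of each of them. It is connected: each of its points can be moved along an axis to a point with no forbidden coordinate, and two such points are joined by changing one coordinate at a time. The sets $F_Q$ of cubes that differ by a unit shift intersect. Hence their union $F^0$ over all $Q$ is connected.

Let every vertex outside $F^0\cup\Sigma$ point to a neighbor that is one step closer to $F^0\cup\Sigma$. Let $F$ consist of $F^0$ and the vertices whose pointers lead to $F^0$. Every other vertex reaches $Z_0$ within $20\lambda_0$ steps without entering $F$. Assign it to the point $x\in Z_0$ that it reaches in the fewest such steps, with ties broken by the label of $x$. This gives connected sets $H_0(x)$. A shortest path from $x$ to $F$ has length $O(1)$, so all its vertices but the last belong to $H_0(x)$. Properties 1 and 3 follow, and $\Sigma$ gives property 4.

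*Cables.* The Voronoi cell of $x\in Z_j$ in $\mathbb R^3$ is convex, contains $B(x,\lambda_j/2)$ and lies in $B(x,3\lambda_j)$. Given a segment $I$, consider the adjacency graph of the stage-$j$ wires with centers within $43\lambda_j$ of $I$. By properties 3 and 4, the wires whose cells meet $I$ lie in one component of this graph. Call this component the ***cable*** of $I$. It has $O(1+|I|/\lambda_j)$ wires. Segments with a common point have cables with a common wire.

*Stage $j+1$.* Suppose the cells of distinct $x,y\in Z_{j+1}$ touch. Let $p$ be their common point nearest to $x$, which is also the one nearest to $y$. Put $p'=x+(1-100/M)(p-x)$. The *core* of $x$ is the union over $y$ of the stage-$j$ cables of $[x,p']$. The cables of the segments $[p',p]$ are *links*.

Each core is connected and has $O(M)$ wires. By convexity, the cell of $x$ contains all points within $50\lambda_j$ of $[x,p']$, so different cores are disjoint. Each link meets its core and has $O(1)$ wires, since $|p-p'|\le300\lambda_j$.

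In the adjacency graph of all wires in cores and links, assign each wire to the nearest core, with ties broken by the label of $x$. This gives connected sets $H_{j+1}(x)$. Each extends its core by $O(1)$ hops, so it has $O(M)$ wires and lies in $B(x,4\lambda_{j+1})$ when $M$ is large. For property 4, follow the cores and links of the successive cells that meet $[x,y]$. They stay within $13\lambda_{j+1}$ of $x$. ∎

A stage-$j$ wire has at most $s_j=O(\lambda_0)(c_1M)^j$ vertices, for an absolute constant $c_1$. A given vertex lies in one with probability $O(s_j/\lambda_j^3)$. Taking $M\ge2c_1^2$, we obtain

$$s_j\Pr[v\text{ is in a stage-}j\text{ wire}]=O(s_j^2/\lambda_j^3)=O(2^{-j}/\lambda_0).\tag{8}$$

In the plane, the denominator would be $\lambda_j^2$ and these terms would not decay. By (8), almost surely each non-free vertex $v$ lies in a ***final*** wire $H(v)$, one that is not part of a wire of the next stage. Setting $H(v)=\emptyset$ for free $v$, we have

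$$\mathbb E|H(v)|=O(1/\lambda_0).\tag{9}$$

#### 3.3.2 The Rounding Map

Let $D$ be an odd integer, large in terms of $\epsilon$. For $i\ge1$, the $i$th *leader* of $x$ is the vertex with the smallest fresh number in the cube of side $D9^i$ centered at $x$. Let $\pi_i(x)$ be the point nearest to $x$ in the translate of $3^i\mathbb Z^3$ through that leader. Put $\Phi_i=\pi_i\circ\dots\circ\pi_1$, with $\Phi_0$ the identity.

The map $\Phi_i$ is independent of the wires. Its value at $x$ depends on labels within $O(D9^i)$ of $x$, and $\|\Phi_i(x)-x\|_1\le3^{i+1}$.

**Lemma 6 (Rounding)** *For every edge $uv$ and every $i$,*

$$\mathbb E\|\Phi_i(u)-\Phi_i(v)\|_1\le1+\epsilon/3,\qquad\Pr[\Phi_i(u)\ne\Phi_i(v)]=O(3^{-i}).$$

**Proof.** Fix $x,y$ and let $d=\|x-y\|_1$. The leader of $x$ is uniform modulo $3^i$. Rounding both points to its lattice is unbiased and monotone in each coordinate, so it leaves their expected distance equal to $d$. The leaders of $x$ and $y$ differ with probability at most $2d/(D9^i)$, and in that case the image of $y$ changes by at most $3^{i+1}$. Thus

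$$\mathbb E\|\pi_i(x)-\pi_i(y)\|_1\le(1+6\cdot3^{-i}/D)\,d,\qquad\Pr[\pi_i(x)\ne\pi_i(y)]=O(3^{-i}d).$$

The maps $\pi_i$ are independent, and $\prod_i(1+6\cdot3^{-i}/D)\le e^{3/D}$. ∎

#### 3.3.3 The Matching Scheme

Order the edges by the sum of the first label entries at their ends. An edge is free if both its ends are free. Let $T$ consist of

- the free edges that are not the largest edge of any cycle in $F$, and
- the smallest edge from each final wire to $F$.

When the final wires are contracted, $T$ is a forest in which they are leaves. All its components are infinite, since the smallest free edge leaving a finite subset of $F$ belongs to $T$.

At level $k$, a vertex $v$ ***knows*** whatever is almost surely implied by the labels in $P_k(v)$. A multinode knows whatever is implied by the views of its vertices together. Knowledge spreads one hop per level, and contraction never increases distances. A wire is ***assembled*** once it lies in one multinode. The scheme makes two kinds of merges.

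**Wire Merges.** The *parts* of a wire are its wires of the previous stage, or its vertices at stage 0. There are at most $g=g(\epsilon)$ of them. Join them by the minimum spanning tree, and number its edges in increasing order. Knowing a wire includes knowing its center, this tree and its edges to $F$. At each level $k\equiv a\pmod g$, edge number $a$ is contracted if both of its parts are assembled and their multinodes know the wire.

**Forest Merges.** A vertex $v$ is ***ready*** at level $k$ if

1. it knows that it is free, or it knows its final wire and that wire is assembled;
2. it knows which of its six edges belong to $T$;
3. for each neighbor $u$, it knows some $i\le k/4$ with $\Phi_i(u)=\Phi_i(v)$.

A multinode is ready if all its vertices are. Each ready multinode uses a fresh number to pick uniformly one of the edges of $T$ that leave it. An edge picked from both ends is contracted if at most two edges of $T$ leave one of those ends.

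Ready vertices stay ready, and ready multinodes take no part in wire merges. Any other multinode takes part in assembling at most one wire at a time. So the contracted edges form a matching, and the scheme is 1-local.

Every multinode is either a subset of a final wire or a connected piece of the forest. At most six edges of $T$ leave it, because a forest merge produces at most $6+2-2$ of them.

**Lemma 7 (Readiness)** *A given vertex fails to be ready at level $k$ with probability $O(e^{-ck})$, where the constants depend only on $\epsilon$.*

**Proof.** *Assembling the wires.* Let $\xi_j$ be given by Lemma 4 for $Z_j$, with $a$ a large constant. For a large $c_2$ and then a large $c_3$, define $\tau_0(v)=c_3\xi_0(v)$ and

$$\tau_{j+1}(v)=c_3\xi_{j+1}(v)+\max\big\{\tau_j(w):w\in\lambda_j\mathbb Z^3,\ |w-v|\le c_2\xi_{j+1}(v)\lambda_{j+1}\big\}.$$

We claim that by level $\tau_j(v)$, every wire $H_j(x)$ with $x\in B(v,2\lambda_j)$ is assembled, knows itself, and knows $Z_j$ and the labels in $B(x,3\lambda_j)$. For $j=0$, the required labels arrive along grid edges in $O(\xi_0(v))$ levels, and assembly takes $g$ more.

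For the inductive step, write $\xi=\xi_{j+1}(v)$. By the level given by the maximum, the claim holds for all stage-$j$ wires centered within $(c_2\xi-1)\lambda_{j+1}$ of $v$. Any two that are centered within $(c_2\xi-2)\lambda_{j+1}$ are joined by a cable of $O(\xi)$ assembled wires. After $O(\xi)$ more levels, each of them knows stage $j$ and all labels within $(c_2\xi-3)\lambda_{j+1}$ of $v$. By Lemmas 4 and 5, it then knows stage $j+1$ in $B(v,100\lambda_{j+1})$. Assembly takes $g$ more levels, which proves the claim.

The same argument shows that by level $\tau_{j+1}(v)$, all stage-$j$ wires centered in $B(v,10\lambda_{j+1})$ are assembled and know whether they are final.

The maximum has $O(\xi^3)$ terms, and $\xi_{j+1}$ is independent of $\tau_j$. For small $\theta>0$, therefore,

$$\sup_v\mathbb Ee^{\theta\tau_{j+1}(v)}\le\mathbb E\big[O(\xi^3)e^{\theta c_3\xi}\big]\,\sup_v\mathbb Ee^{\theta\tau_j(v)},$$

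and so $\mathbb Ee^{\theta\tau_j(v)}=e^{O(j+1)}$. Let $k$ be large, and put $j=\lfloor\kappa k\rfloor$ for a small constant $\kappa>0$. Except with probability exponentially small in $k$, we have $\tau_i(v)\le k/2$ for all $i\le j$, and by (8) the vertex $v$ lies in no stage-$j$ wire. Assume this for $v$ and for its six neighbors.

*Informing $v$.* By level $k$, condition 1 holds, and so does condition 2 for every edge at $v$ that is not free. Choose $x_i\in Z_i\cap B(v,2\lambda_i)$. By level $k/2$, a cable of $O(1)$ assembled wires joins $H_i(x_i)$ to a part of $H_{i+1}(x_{i+1})$, for each $i<j$. So $v$ is within $O(j+1)$ hops of $H_j(x_j)$. For small $\kappa$, it follows that $v$ knows all labels in $B(v,\lambda_j)$ by level $k$.

Take $i=\lfloor\kappa'k\rfloor$, with $\kappa'\le1/4$ so small that these labels determine $\Phi_i$ at $v$ and its neighbors. By Lemma 6, condition 3 fails with exponentially small probability.

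*Free edges.* By Lemma 4, the same labels determine $F\cap B(v,\lambda_j/2)$, except with probability $O(\lambda_j^3e^{-\Omega(\lambda_j)})$. In a cube $Q$ of side $\ell=\lfloor\lambda_j/4\rfloor$, insert the free edges in increasing order. An edge that closes a cycle is not in $T$. An edge that joins two components, one of which avoids the boundary of $Q$, is in $T$.

Each remaining edge joins two components that both meet the boundary, so there are $O(\ell^2)$ of them. Average over the translates of $Q$ that contain a given edge at $v$. The probability that this edge is free and undecided in all of them is $O(1/\ell)$, which is exponentially small in $k$. ∎

#### 3.3.4 Size and Edge-Cut of the Coarse Graphs

**Proof of Theorem 3.** Multinodes at level $k$ have at most $2^k$ vertices, and all reaches are $O(2^k)$. The map $\Phi=\Phi_{\lfloor k/4\rfloor}$ also has range $O(2^k)$. For $N\ge A2^k$, the same rules therefore define the first $k$ levels and the map $\Phi$ on the periodic grid. Their joint law around any edge is the same as on $\mathbb Z^3$. At later levels the scheme does nothing.

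(a) Let $\mu_k=\mathbb E[1/|X_k(v)|]$ be the density of multinodes, and let $\eta_k$ be the probability in Lemma 7. In a large cube $Q\subset\mathbb Z^3$, let $m$ count the ready multinodes inside $Q$. Let $b$ count the edges of $T$ from these to all other multinodes. Up to $o(|Q|)$,

$$\mathbb Em\ge(\mu_k-\eta_k)|Q|,\qquad\mathbb Eb\le6\eta_k|Q|.$$

The edges of $T$ among the $m$ multinodes form a forest, so at least $m/2$ of them have degree at most two in it. At least $m/2-b$ of these touch none of the $b$ edges. None of those is isolated, since the components of $T$ are infinite. Hence at least $m/4-b/2$ edges are each contracted with probability at least $1/36$. Letting $Q$ grow gives

$$\mu_{k+1}\le\tfrac{143}{144}\,\mu_k+\eta_k.$$

Lemma 7 now gives (a).

(b) Let $S^*=\Phi^{-1}(S)$. Let $e_1,e_2,e_3$ be the unit vectors, and let $d_a=\Phi(e_a)-\Phi(0)$ have coordinates $d_{ab}$. Let $\mathrm{cut}_b(S)$ count the cut edges parallel to $e_b$. Translation invariance and the triangle inequality give

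$$\mathbb E\,\mathrm{cut}(S^*)=\sum_a\mathbb E|S\triangle(S+d_a)|\le\sum_b\mathrm{cut}_b(S)\sum_a\mathbb E|d_{ab}|.$$

By symmetry, the inner sum is the same for all three values of $b$. By Lemma 6, it is therefore at most $1+\epsilon/3$. In the same way,

$$\mathbb E|S\triangle S^*|\le\mathbb E\|\Phi(0)\|_1\,\mathrm{cut}(S)\le3\cdot2^{k/2}\,\mathrm{cut}(S).$$

Obtain $S'$ by adding to $S^*$ every multinode that it splits. By condition 3, $\Phi$ is constant on every multinode produced by a forest merge. On $\mathbb Z^3$, a multinode $X_k(u)$ on which $\Phi$ is not constant thus lies in $H(u)$. Charge each split multinode to an edge inside it that is cut by $S^*$. Since the wires are independent of $\Phi$, (9) gives

$$\mathbb E|S'\setminus S^*|=O(1/\lambda_0)\ \mathbb E\,\mathrm{cut}(S^*),$$

with an absolute constant. Finally, $\mathrm{cut}(S')\le\mathrm{cut}(S^*)+6|S'\setminus S^*|$. Both bounds in (b) follow when $\lambda_0$ is large. ∎

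## 4 Concluding Remarks

On two-dimensional grids, the exponential form of the estimate in [10] cannot be removed by a better local rule. A multilevel algorithm that coarsens quickly, locally and symmetrically needs its refinement phase to come within a constant factor of the optimum. The symmetry condition matters: a rule that reads coordinates, or a structured vertex numbering, can form aligned blocks.

In three dimensions, locality and symmetry impose no such penalty. The scheme of Section 3.3 is an existence proof, with large constants and large messages, and it says nothing about how RM and HEM behave there.

Three questions remain. The first is whether sequential RM and HEM satisfy Assumptions 1 and 2 on the 2D grids. The second is how the best value of $\alpha$ depends on $r$, since our proof gives only a very small one. The third is whether a practical rule achieves a bounded penalty on 3D meshes.
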